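# HOW MUCH DATA MAKES CALIBRATED CONFIDENCE SUFFICIENT FOR OPTIMAL STOPPING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confidence score supports optimal stopping if it is a Markov state and equals the probability of a correct answer given everything the controller has seen. A given predictor may satisfy neither condition. We show that both can be obtained by post-processing, from logged trajectories and without distributional assumptions. The new score is Markov and is $\varepsilon$-calibrated given its whole past. For all step and abstention costs at once, the Bellman recursion on this score is within $\varepsilon$ of every policy that reads the score history. It is also within a factor $1+\delta$, plus $\varepsilon$, of the best policy in any prescribed finite class of full-information policies. For each fixed $\delta$ the sample size is polynomial in $1/\varepsilon$, and it depends on neither the horizon nor the number of labels. The main step is a compression theorem: every sequential experiment can be reduced to $O_\delta(\log(1/\varepsilon))$ bits over its entire run while preserving every Bayes stopping risk to the same accuracy. For a known abstention cost we determine the sample complexity, $\varepsilon^{-\Theta(1/\delta)}$. The lower bound holds even if the original confidence is the exact posterior probability.

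## 1 INTRODUCTION

An early-exit network or a reasoning model is trained once and then serves users with different prices for computation, errors and abstention. For a single answer-or-abstain decision, calibration provides a common interface. Histogram binning turns any score into a nearly calibrated one from polynomially many examples, and each user can then take the score at face value.

Anonymous (2027) examine this interface when the user may also buy further steps. They show that calibration at each fixed time is not enough, and neither is the exact posterior probability of correctness. A Bellman recursion on confidence is justified when confidence is both *ideal* and *Markov* relative to the controller's information. They assume these properties and leave their estimation open.

We ask whether an arbitrary predictor can be given both properties without losing its value for stopping, and how much data this takes. A constant score has both properties but discards all adaptivity. Binning the whole score path retains adaptivity but creates exponentially many bins in the horizon.

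An example shows the difficulty. A computation has $k$ stages on very different time scales, and each stage is either quick or slow. For every stage there is a price at which a user wants to stop exactly when that stage ends. A report that serves all these users discloses $k$ bits. Now let the usefulness of one last stage be an unknown function of those bits. A patient user has seen all of them, so confidence is sufficient for that user only if it accounts for this function. Learning it takes about $2^k$ examples. The sample size is therefore governed by how little a report can disclose while remaining useful at every price.

**Contributions.**

- **Compression.** Every sequential experiment has a report with $\varepsilon^{-O_\delta(1)}$ possible histories that preserves the Bayes risk within a factor $1+\delta$, plus $\varepsilon$, for all step and abstention costs. The bound is uniform over horizons, label sets and distributions (Theorem 1).
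- **Learning.** A confidence score that is Markov, nearly ideal given its own past, and competitive with a benchmark class can be learned from $\varepsilon^{-O_\delta(1)}$ trajectories, plus a term logarithmic in the size of the class (Theorem 2).
- **Sharpness.** For a known abstention cost the exponent is $\Theta(1/\delta)$. No method has sample size polynomial jointly in the horizon, $1/\varepsilon$ and $1/\delta$ (Theorem 3 and Corollary 1).

The Snell recursion, multiplicative weights and the existence of good codes are standard. One device in the compression proof, a clock that divides money spent by current loss, is due to Ma & Tzamos (2023). The report constructions, the reduction from learning to compression, and the lower bound are the contributions of this paper. Section 4 compares them with earlier work.

## 2 SETUP: POLICIES, CONFIDENCE AND REPORT TREES

The label $Y$ lies in a finite set $\mathcal Y$. The history at time $t\in\{1,\dots,T\}$ is $\mathcal F_t=\sigma(X,Z_1,\dots,Z_t)$. A *logged trajectory* is an independent copy of $(X,Z_1,\dots,Z_T,Y)$.

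A *policy* $\pi$ consists of a stopping time $\tau\in\{1,\dots,T\}$ and an $\mathcal F_\tau$-measurable output, which is a label or an abstention. An error costs $1$, a step costs $c\in(0,1]$, and abstention costs $a\in(0,1]$:
$$R_{c,a}(\pi)=c\,\mathbb E\tau+\mathbb P(\text{wrong answer})+a\,\mathbb P(\text{abstain}).$$
The case $a=1$ is the problem without abstention. For $c>1$ a second step is never worthwhile. Write $R^*_{c,a}$ for the minimum over all policies and $R^\Pi_{c,a}$ for the minimum over a class $\Pi$.

A *predictor* displays an $\mathcal F_t$-measurable answer $\hat Y_t$ and confidence $p_t\in[0,1]$. The controller observes $\mathcal G_t=\sigma(p_1,\dots,p_t)$. On stopping it accepts the displayed answer or abstains. Its least achievable risk is $R^{\mathcal G}_{c,a}$. Remark 1 covers controllers that also read the answers.

Given kernels $K_t$ on $[0,1]$ and a last time $T_c\le T$, let $g(p)=\min\{1-p,a\}$ and
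$$V_{T_c}=g,\qquad V_t(p)=\min\Big\{g(p),\ c+\int V_{t+1}(p')\,K_t(p,dp')\Big\}.\tag{1}$$
The *scalar Bellman policy* stops at the first $t$ with $V_t(p_t)=g(p_t)$ and answers iff $1-p_t\le a$. It uses only the time and the current confidence.

**Definition 1 (Report tree).** *A report tree is a finite rooted tree together with a random path from its root. Each non-root node $v$ has a time $t(v)\in\{1,\dots,T\}$. Times do not decrease along a path, and the first node after the root has time $1$. The event that $v$ is visited is $\mathcal F_{t(v)}$-measurable, and so is an answer attached to that visit. The state $S_t$ is the last visited node with time at most $t$, and $\hat Y_t$ is its answer.*

The state $S_t$ determines $S_1,\dots,S_t$. Write $R^S_{c,a}$ for the least risk of a controller that observes these states and then accepts the displayed answer or abstains.

Our upper bounds have two versions, with different exponents:
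$$\Gamma=\begin{cases}\delta^{-5}\log^2(1/\delta)&\text{for all costs }(c,a)\in(0,1]^2,\\ \delta^{-1}&\text{for all }c\in(0,1]\text{ and one }a\text{ given in advance.}\end{cases}$$
"All costs" below refers to the chosen version. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $C$ and the constants in $O(\cdot)$ are universal.

## 3 MAKING CONFIDENCE SUFFICIENT

We first treat a known distribution and bound how much a report has to disclose. We then remove knowledge of the distribution. The last part proves that the resulting dependence on accuracy is necessary.

### 3.1 Every Sequential Experiment Has a Short Report

**Theorem 1 (Compression).** *For every distribution, horizon and label set there is a report tree with at most $\varepsilon^{-C\Gamma}$ nodes and depth at most $C\Gamma\log(1/\varepsilon)$ such that, for all costs,*
$$R^S_{c,a}\le(1+\delta)R^*_{c,a}+\varepsilon .$$

*Proof sketch.* For one $a$, the optimal stopping times are nested in $c$. We announce a subsequence of them, with a rounding precision that is paid for by the decrease in loss (Section A.2).

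For all $a$, a grid of costs can contain order $\log^2(1/\varepsilon)$ relevant policies, and they are not nested. We instead divide time into phases. A phase lasts until the expected square root of the Bayes error has fallen by a fixed factor, so $O_\delta(\log(1/\varepsilon))$ phases suffice. At each check within a phase, the users who need advice form $O_\delta(1)$ groups, each described by two nested families of events. A constant number of bits per family, on average, releases a constant fraction of the users who should already have stopped. Full proof: Section A.3.

### 3.2 Learning a Sufficient Confidence Score

Without assumptions, no finite sample lets a learner compete with $R^*$, even when $T=1$. We compete with a finite class $\Pi$, whose members may read the full history. Examples are threshold rules on an existing score, or exit networks with $d$-bit descriptions, for which $\log|\Pi|\le d$.

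**Theorem 2 (Distribution-free sufficiency).** *Let $\beta\in(0,1/2]$. There is a learner that, given $\Pi$ and*
$$n\ \ge\ \varepsilon^{-C\Gamma}\log(1/\beta)+C\varepsilon^{-4}\log|\Pi|$$
*logged trajectories from any distribution, outputs a deterministic predictor $(\hat Y_t,p_t)$, kernels $K_t$ and times $T_c$. Each $p_t$ takes at most $\varepsilon^{-C\Gamma}$ values. With probability at least $1-\beta$, the following hold for a fresh trajectory.*

*(a) Confidence is nearly ideal given its own history:*
$$\mathbb E\max_{t\le T}\big|\mathbb P(Y=\hat Y_t\mid\mathcal G_t)-p_t\big|\le\varepsilon .$$
*In particular, $\mathbb E|\mathbb P(Y=\hat Y_\tau\mid\mathcal G_\tau)-p_\tau|\le\varepsilon$ for every $(\mathcal G_t)$-stopping time $\tau$.*

*(b) The process $(p_t)$ is Markov relative to $(\mathcal G_t)$.*

*(c) For all costs, the scalar Bellman policy $\hat\pi_{c,a}$ of (1) satisfies*
$$R_{c,a}(\hat\pi_{c,a})\le\min\big\{R^{\mathcal G}_{c,a},\ (1+\delta)R^\Pi_{c,a}\big\}+\varepsilon .$$

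*Proof sketch.* Select $O(\varepsilon^{-2})$ benchmark policies and round their stopping times. Their joint law has exponentially many parameters, so we do not estimate it. We maintain a guess, compress the guess by Theorem 1, and test the resulting tree on data. A failed test gives a multiplicative update that brings the guess closer to the truth in relative entropy. The tree that passes is small enough for its whole law to be estimated. Full proof: Section A.4.

**Interpretation.** The Markov property comes from giving distinct nodes distinct confidences, after a negligible perturbation. With unlimited precision, any history could be encoded in that way, but its accuracies and transitions could not be learned. Theorems 1 and 2 show that $O_\delta(\log(1/\varepsilon))$ bits are enough, whatever the length of the computation.

**Remark 1 (Visible answers).** To include $\hat Y_1,\dots,\hat Y_t$ in $\mathcal G_t$, split each node according to the answers on its path before the last step of the proof. By the depth bound, Theorem 2 then holds with $\Gamma$ replaced by $\Gamma\log(2|\mathcal Y|)$.

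### 3.3 The Necessary Sample Size

The lower bound allows the learner more freedom and asks less of it. The report may be any randomized nonanticipating process, generating a filtration $(\mathcal G_t)$. It need not be scalar, calibrated or Markov. For each $c$ the learner recommends a $(\mathcal G_t)$-policy $\pi_c$. It *succeeds* if
$$R_{c,1}(\pi_c)\le(1+\delta)\min\{R^{\mathcal G}_{c,1},R^\Pi_{c,1}\}+\varepsilon\qquad\text{for all }c\in(0,1].\tag{2}$$

**Theorem 3 (Lower bound).** *There are universal $\delta_0,c_0>0$ with the following property. For $\delta\le\delta_0$ and $\varepsilon\le\delta^2$, there is a family of binary problems in which the original confidence equals $\mathbb P(Y=\hat Y_t\mid\mathcal F_t)$, and a class $\Pi$ of $O(\delta^{-1}\log(1/\varepsilon))$ threshold rules on that confidence, such that:*

*(a) every learner that succeeds with probability at least $1/2$ on each problem needs at least $\varepsilon^{-c_0/\delta}$ trajectories;*

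*(b) for a second such family, with horizon $T\le\varepsilon^{-3}$, it needs at least $\varepsilon^{-c_0/\sqrt\delta}$ trajectories.*

*Proof sketch.* In the example of Section 1, let the pattern of slow stages be a codeword. Matching the threshold rules discloses most of its bits, so a controller can decode it. Matching that controller then requires predicting a random function on unseen codewords. Full proof: Section A.5.

**Corollary 1 (Sample complexity).** *Let $\delta\le\delta_0$ and $\varepsilon\le\delta^2$. The sample size needed to achieve (2) with probability $1/2$, in the worst case over distributions, horizons and classes with $\log|\Pi|\le1/\varepsilon$, is $\varepsilon^{-\Theta(1/\delta)}$.*

## 4 RELATED WORK AND BROADER IMPACT

**Confidence-based stopping.** Anonymous (2027) give the two conditions studied here and examples showing how stopping fails without them. Jitkrittum et al. (2023) identify a related failure in cascades. Yang et al. (2025) derive optimal index policies under a Markov assumption. Wu & Rus (2027) assume a finite summary that is sufficient for the full history, and show that the cost of learning a near-optimal safe policy scales with its number of values. We construct a summary and bound its size. It need not be sufficient for the full history.

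For posterior confidence in the most probable label, the terminal loss is a supermartingale. Ma & Tzamos (2023) show that observing this loss alone gives a tight ratio of $e/(e-1)$. Theorem 1 reaches $1+\delta$ by choosing what to report.

**Calibration for many decision makers.** Histogram binning (Zadrozny & Elkan, 2001), multicalibration (Hébert-Johnson et al., 2018) and omniprediction (Gopalan et al., 2022; Noarov & Roth, 2026) produce one forecast for many one-step decisions. Theorem 2 is a counterpart for stopping, where the report must also predict its own future. Our update of a guessed distribution follows the regularity and indistinguishability arguments of Trevisan et al. (2009) and Dwork et al. (2021).

**Approximating a filtration.** Scenario trees and adapted empirical measures preserve broad classes of stopping problems, but their size or sample bounds are exponential in the horizon (Pflug & Pichler, 2012; Backhoff et al., 2022). Goldberg & Chen (2018) solve one path-dependent stopping problem at a time, using a simulator that restarts from any history. We use ordinary trajectories. We avoid dependence on the horizon by using the fact that information cannot increase expected terminal loss.

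**Limitations and broader impact.** The bounds concern samples. Our learner maintains a distribution on a set of exponential size and is not computationally efficient. When both costs vary, the optimal exponent lies between $\delta^{-1}$ and $\delta^{-5}\log^2(1/\delta)$, and we do not determine it. Properties (a) and (b) are relative to the reported history. They do not certify accuracy for subgroups defined by information the controller does not see.

## AI USE AND REPRODUCIBILITY STATEMENT

The results and text were produced by an AI system. No data or experiments are used. Section A contains complete proofs.

## A PROOFS

### A.1 Conventions and a pruning lemma

Let $e_t=\min_y\mathbb P(Y\ne y\mid\mathcal F_t)$. It is a supermartingale, and
$$R^*_{c,a}=\min_\tau\mathbb E[c\tau+\min(a,e_\tau)].$$
Every node will display an answer that attains $e_t$ at the node's time.

The proof uses nothing else about labels. Theorem 1 therefore also holds in the following *candidate form*. There are finitely many candidates, each with a hidden correctness bit. The set of available candidates is nonempty, adapted and increasing. Policies output an available candidate or abstain, and $e_t$ is the least conditional error among available candidates.

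For real $s\ge1$, adapted quantities take their values at time $\min(\lfloor s\rfloor,T)$. A real-valued stopping time is executed at this integer time, with the same information and no greater cost. After rescaling $\delta$ and $\varepsilon$, it suffices to take $\delta\le1/50$ and prove a risk bound of $(1+O(\delta))R^*+O(\varepsilon)$.

A *scheme* sends nonnegative integer messages at nondecreasing real times, the first at time $1$. The messages so far determine whether another follows. They also determine its time as a nondecreasing, possibly constant, function of its value. The event that a given sequence has been sent must be measurable at the time of its last message.

**Lemma 1 (Pruning).** *Suppose a scheme sends at most $n$ messages $m_i$, and $\mathbb E\prod_i(1+m_i)\le B$. There is a report tree of depth at most $n$ with at most $2^{n+2}(B/\varepsilon)^2$ nodes on which every policy that stops at a message, using only the messages so far, can be run at extra risk at most $\varepsilon$.*

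*Proof.* Keep the message sequences with $\prod(1+m_i)\le D:=B/\varepsilon$. The number of kept sequences of length $k$ is at most
$$D^2\sum_{m_1,\dots,m_k\ge0}\prod_i(1+m_i)^{-2}\le D^22^k .$$
Replace the discarded children of each kept node by one leaf, placed at the earliest of their times. Visiting this leaf is decidable at that time, because all kept children come no later. Any policy still running stops there, so it stops no later than before. By Markov's inequality such a leaf is reached with probability at most $\varepsilon$, and terminal costs lie in $[0,1]$. ∎

### A.2 Proof of Theorem 1 for one abstention cost

Put $\ell_t=\min(a,e_t)+\varepsilon$, a supermartingale in $[\varepsilon,2]$. With $\lambda=1/c$, let
$$W(\lambda)=\min_\tau\mathbb E[\tau+\lambda\ell_\tau]=\lambda(R^*_{c,a}+\varepsilon).$$
Let $\tau(\lambda)$ be the optimal time that stops before $T$ only when stopping is strictly better than continuing. The conditional cost of continuing is continuous and nondecreasing in $c$. Hence $\tau(\lambda)$ is nondecreasing and right-continuous in $\lambda$, and $L(\lambda)=\mathbb E\ell_{\tau(\lambda)}$ is nonincreasing and right-continuous.

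**Selecting stopping times.** Start at $\lambda_0=1/4$, where $\tau(\lambda_0)=1$. Write $\tau_j=\tau(\lambda_j)$, $m_j=\mathbb E\tau_j$ and $L_j=L(\lambda_j)$. Let $\lambda_j$ be the least $\lambda>\lambda_{j-1}$ with
$$(1-\lambda_{j-1}/\lambda)\,(1-L(\lambda)/L_{j-1})\ge\delta .\tag{3}$$
If there is none, set $\lambda_j=\infty$ and end the sequence. For finite $\lambda_j$ put $u_j=1-L_j/L_{j-1}$. Then $u_j\ge\delta$ and $\sum_ju_j\le\log(2/\varepsilon)$. So there are at most $k:=\delta^{-1}\log(2/\varepsilon)$ stages.

For $\lambda\in[\lambda_j,\lambda_{j+1})$, optimality of $\tau_j$ at $\lambda_j$ and the failure of (3) give
$$m_j+\lambda L_j\le W(\lambda)+(\lambda-\lambda_j)(L_j-L(\lambda))\le W(\lambda)+\delta\lambda L_j .$$
Therefore
$$m_j+\lambda L_j\le W(\lambda)/(1-\delta).\tag{4}$$

Let $n_j=(u_j/\delta)^2$. We claim that
$$\sum_{i\le j}(m_i-m_{i-1})/n_i\le3\delta W(\lambda_j).\tag{5}$$
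If $u_i>1/2$, the $i$th term is at most $4\delta^2(m_i-m_{i-1})$. If $u_i\le1/2$, optimality and (3) give
$$m_i-m_{i-1}\le\lambda_iL_{i-1}u_i,\qquad W(\lambda_i)-W(\lambda_{i-1})\ge(\lambda_i-\lambda_{i-1})L_i\ge\frac{\lambda_iL_{i-1}\delta}{2u_i}.$$
The term is then at most $2\delta\,(W(\lambda_i)-W(\lambda_{i-1}))$. Summing and using $m_j\le W(\lambda_j)$ proves (5).

**The scheme.** Set $\sigma_0=1$. In stage $j$ let $r_j=(\tau_j-\sigma_{j-1})^+$, and let $\mu_j$ be its mean given the earlier messages. Send $N_j=\lceil n_jr_j/\mu_j\rceil$ at time $\sigma_j=\sigma_{j-1}+N_j\mu_j/n_j$, with $N_j=0$ if $\mu_j=0$. This is the first point of a known grid that is at least $\tau_j$, so it is a stopping time. At each $\sigma_j$, including $\sigma_0$, also send the bit $\mathbf 1\{e_{\sigma_j}\le a\}$.

Since $r_j\le\tau_j-\tau_{j-1}$, (5) gives $\mathbb E\sigma_j\le m_j+3\delta W(\lambda_j)$. Optional stopping gives $\mathbb E\ell_{\sigma_j}\le L_j$. For $\lambda\in[\lambda_j,\lambda_{j+1})$, stop at $\sigma_j$ and answer iff the bit is $1$. By (4), the risk is at most $(1+5\delta)(R^*_{c,a}+\varepsilon)$.

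Given the earlier messages, $1+N_j$ has mean at most $2+n_j\le3n_j$. Since $6z^2\le e^{2z}$ for $z\ge1$, Lemma 1 applies with at most $2k+1$ messages and
$$B=2\prod_j6(u_j/\delta)^2\le2e^{2k}.$$
This gives $\varepsilon^{-O(1/\delta)}$ nodes. ∎

### A.3 Proof of Theorem 1 for all costs

Put $\eta=\delta^2$, $\rho=1+\delta$ and $x_t=e_t+\varepsilon$. A *user* is a pair $(c,b)$ of integer powers of $\rho$ with $b\in[\varepsilon,3]$. Its loss is the supermartingale $\ell_t=\min(b,x_t)$.

For real $s$, let $V_s$ be the minimum of $\mathbb E[c(\sigma-s)+\ell_\sigma\mid\mathcal F_s]$ over stopping times $\sigma\ge s$. Let $\tau$ be the first integer $t$ with $V_t=\ell_t$. It is optimal, with value $v^*=\mathbb E[c\tau+\ell_\tau]$.

Represent original costs $(c^\circ,a)$ by rounding $c^\circ$ and $a+\varepsilon$ up to powers $c$ and $b$ of $\rho$. Then
$$v^*\le\rho\,(R^*_{c^\circ,a}+\varepsilon).\tag{6}$$

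**Step 1: checks and phases.** The scheme sends messages at check times $1=s_0<s_1<\cdots$. At check $j$ it first announces $\hat x_j$, the least integer power of $1+\eta$ that is at least $x_{s_j}$. Let $\mathcal P_j$ be generated by the messages up to and including this one. The scheme then sends the hints described in Step 2.

Check $0$ opens the first phase. A phase opened at check $j$ has the deadline
$$t^*=\min\big\{t\in\mathbb N:\ t>s_j,\ \ \mathbb E[\sqrt{x_t}\mid\mathcal P_j]\le(1-\eta)\sqrt{\hat x_j}\big\}.$$
Within the phase, $s_{i+1}=\max\{(1+\eta)s_i,\ \eta t^*\}$. The first check at or after $t^*$ opens the next phase. If the set is empty, then $t^*=s_{j+1}=\infty$ and the scheme ends. This happens at the latest in a phase opened at or after $T$.

Put $\Delta_j=s_{j+1}-s_j$, which is $\mathcal P_j$-measurable. Call this wait *short* if $\Delta_j=\eta s_j$ and *long* otherwise. Only the first wait of a phase can be long. For a long wait $s_j\le t^*/2$, so
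$$\Delta_j\le\eta t^*\le\delta\,(t^*-s_j).\tag{7}$$
For a user, write $\hat\ell_j=\min(b,\hat x_j)$. Then $\ell_{s_j}\le\hat\ell_j\le(1+\eta)\ell_{s_j}$.

**Lemma 2 (Little is gained before the deadline).** *If check $j$ opens a phase, then for every user and every finite stopping time $\sigma\ge s_j$,*
$$\mathbb E\big[c(\sigma\wedge t^*-s_j)+\ell_\sigma\mathbf 1\{\sigma<t^*\}\mid\mathcal P_j\big]\ge(1-3\delta)\min\{\hat\ell_j,\ c(t^*-s_j)\}.$$

*Proof.* Condition on $\mathcal P_j$, and let $m$ be the minimum on the right. Let $z=x_{t^*-1}$, or $z=x_T$ if $t^*=\infty$, and put $w=\sqrt{z/\hat x_j}$.

The supermartingale property gives $\mathbb Ew^2\le1$. Also $\mathbb Ew\ge1-\eta$. This follows from the definition of $t^*$ if the time index of $z$ exceeds $s_j$, and from the rounding otherwise, since then $z=x_{s_j}$. Thus $\mathbb E(1-w)^2\le2\eta$, and
$$\mathbb E(1-w^2)^+\le2\,\mathbb E|1-w|\le2\sqrt{2\eta}\le3\delta .$$

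The quantity inside the expectation in the lemma is at least $m$ on $\{\sigma\ge t^*\}$, and at least $\min(m,x_\sigma)$ on $\{\sigma<t^*\}$. By optional stopping its mean is at least $\mathbb E\min(m,z)$. Since $m\le\hat x_j$, this is at least $m\,\mathbb E\min(1,w^2)\ge(1-3\delta)m$. ∎

**Step 2: hints.** The *clock* of user $(c,b)$ at check $j$ is
$$h_j=cH_j(b),\qquad H_j(b)=\sum_{i<j}\frac{\Delta_i}{\min(b,\hat x_i)}.$$
It is determined by the earlier messages. The user is *due* at check $j$ if $\delta\le h_j<1/\delta$.

**Lemma 3 (Hints).** *At check $j$ one can send $G=O(\delta^{-1}\log(1/\delta))$ messages, each with mean at most $2$ given all earlier messages, with the following property. For each due user the messages determine an event, called release, that is contained in $\{\tau\le s_j\}$ and satisfies*
$$\mathbb P(\text{release}\mid\mathcal P_j)\ge\tfrac14\,\mathbb P(\tau\le s_j\mid\mathcal P_j).$$

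*Proof.* First take any finite chain of nested events under any probability measure. For $k\ge1$, let $E_k$ be its smallest member with probability in $(2^{-k},2^{1-k}]$, if one exists. Let $J$ be the largest $k$ for which $E_k$ occurs, or $0$ if none occurs. Then $E_k=\{J\ge k\}$ whenever $E_k$ exists. Also $\mathbb P(J\ge k)\le2^{1-k}$ for all $k\ge1$, so $\mathbb EJ\le2$. Every member of the chain contains an event that is determined by $J$ and has at least half of its probability.

No user is due at $j=0$. For $j\ge1$, group users by $n=\lfloor\log_\rho h_j\rfloor$. Only $O(\delta^{-1}\log(1/\delta))$ groups contain due users. Group $n$ has one user for each $b$, with
$$\log_\rho c=n-\lfloor\log_\rho H_j(b)\rfloor,\qquad\log_\rho(c/b)=n-\lfloor\log_\rho(bH_j(b))\rfloor .$$
As $b$ grows, $H_j(b)$ does not increase and $bH_j(b)$ does not decrease. Within a group, therefore, $c$ is nondecreasing in $b$ and $c/b$ is nonincreasing in $b$.

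Because $V_t\le\min(b,x_t)$, the event $\{\tau\le s_j\}$ is the union of
$$E^{\rm ans}=\{V_t=x_t\text{ for some integer }t\le s_j\},\qquad E^{\rm abs}=\{V_t=b\text{ for some integer }t\le s_j\}.$$
The value $V_t$ is nondecreasing in both $c$ and $b$, so $E^{\rm ans}$ grows with $b$ within a group. The ratio $V_t/b$ is the value for step cost $c/b$ and loss $\min(1,x_t/b)$. It is nonincreasing in $b$ within a group, so $E^{\rm abs}$ shrinks.

Each group thus gives two chains. Send $J$ for each chain in turn, computed under the law given all earlier messages. Release a due user if either of its two announced subevents occurs. By the tower property, given $\mathcal P_j$ this has probability at least half that of the likelier of $E^{\rm ans}$ and $E^{\rm abs}$. ∎

**Step 3: the policy.** A user stops at the first check $\nu$ at which one of the following holds:

1. $h_j\ge1/\delta$;
2. $c\Delta_j>\delta\hat\ell_j$;
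3. the user is due and is released.

Rule 2 applies at the final check, so the user always stops. It answers iff $\hat x_\nu\le b$. Put $\sigma=s_\nu$ and $v=\mathbb E[c\sigma+\ell_\sigma]\ge v^*$. Under the original costs the risk is at most $\mathbb E[c\sigma+\hat\ell_\nu]\le(1+\eta)v$. We prove that
$$v\le v^*+23\delta v.\tag{8}$$
Together with (6), this gives the required risk bound.

Use the definition of $V_\sigma$ on $\{\sigma<\tau\}$, and optional stopping for $\ell$ on $\{\sigma\ge\tau\}$. This gives
$$v-v^*\le\mathbb E\big[(\ell_\sigma-V_\sigma)\mathbf 1\{\sigma<\tau\}\big]+c\,\mathbb E(\sigma-\tau)^+ .\tag{9}$$
We will use $0\le\ell_\sigma-V_\sigma\le\ell_\sigma$, $\mathbb E\hat\ell_\nu\le2v$ and $\{\nu\ge j\}\in\mathcal P_j$.

**Step 4: stopping too early.** On $\{\sigma<\tau\}$ the user has not been released, so rule 1 or rule 2 applies.

*Rule 1.* By optional stopping and $\ell_{s_j}\le\hat\ell_j$,
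$$\mathbb E[\ell_\sigma h_\nu]=\sum_j\mathbb E\Big[\ell_\sigma\frac{c\Delta_j}{\hat\ell_j}\mathbf 1\{j<\nu\}\Big]\le\sum_j\mathbb E[c\Delta_j\mathbf 1\{j<\nu\}]\le v .$$
These stops contribute at most $\delta v$.

*Rule 2 before a short wait.* Here $\ell_\sigma\le c\eta\sigma/\delta=\delta c\sigma$. These stops contribute at most $\delta v$.

*Rule 2 before a long wait.* The event that $\nu\ge j$, wait $j$ is long and rule 2 holds at $j$ belongs to $\mathcal P_j$. On it, $\nu=j$ and (7) gives $c(t^*-s_j)\ge\hat\ell_j$. Apply Lemma 2 to a time that attains $V_{s_j}$. It gives $\mathbb E[\ell_{s_j}-V_{s_j}\mid\mathcal P_j]\le3\delta\hat\ell_j$. Summed over $j$, these stops contribute at most $6\delta v$.

The first term of (9) is therefore at most $8\delta v$.

**Step 5: stopping too late.** The interval from $\tau$ to $\sigma$ is covered by the waits $j<\nu$ with $\tau\le s_j$, and by at most one wait that has $\tau$ in its interior.

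*The wait containing $\tau$.* If it is short, it costs at most $\eta c\sigma$, which contributes at most $\delta v$. For the other case we bound the cost of all long waits taken. Let $D_j\in\mathcal P_j$ be the event that $\nu\ge j$, wait $j$ is long and rule 2 fails at $j$. On $D_j$, (7) and Lemma 2 give
$$c\Delta_j\le\delta\min\{\hat\ell_j,c(t^*-s_j)\}\le2\delta\,\mathbb E\big[c(\sigma\wedge t^*-s_j)+\ell_\sigma\mathbf 1\{\sigma<t^*\}\mid\mathcal P_j\big].$$
The intervals $[s_j,t^*)$ of different phases are disjoint. Summing over $j$ gives at most $2\delta v$.

*Waits after $\tau$ with $h_j<\delta$.* Put
$$w_j=(h_{j+1}-h_j)\,\mathbf 1\{j<\nu,\ \tau\le s_j,\ h_j<\delta\}.$$
This weight is known at time $s_j$. By rule 2, each wait taken advances the clock by at most $\delta$, so $\sum_jw_j\le2\delta$. These waits cost $\sum_jw_j\hat\ell_j\le2\sum_jw_j\ell_{s_j}$.

For $y\in[0,2\delta]$, let $\sigma_y$ be the first check time at which the partial sum of the weights exceeds $y$, or $\infty$ if there is none. It is a stopping time, and $\sigma_y\ge\tau$. Hence
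$$\mathbb E\sum_jw_j\ell_{s_j}=\int_0^{2\delta}\mathbb E[\ell_{\sigma_y}\mathbf 1\{\sigma_y<\infty\}]\,dy\le2\delta\,\mathbb E\ell_\tau .$$
The contribution is at most $4\delta v$.

*Waits after $\tau$ with $h_j\ge\delta$.* Rules 1 and 2 fail at such a check, so the user is due and $c\Delta_j\le\delta\hat\ell_j$. Lemma 3 gives
$$\mathbb E\big[\hat\ell_j\mathbf 1\{\nu\ge j,\ \text{due at }j,\ \tau\le s_j\}\big]\le4\,\mathbb E\big[\hat\ell_j\mathbf 1\{\nu=j\}\big].$$
The contribution is at most $4\delta\,\mathbb E\hat\ell_\nu\le8\delta v$.

The second term of (9) is therefore at most $15\delta v$. This proves (8).

**Step 6: the size of the tree.** Let $\Phi_k$ be the value of $\sqrt{\hat x}$ at the opening of phase $k$, or $0$ if that phase does not occur. The process $\sqrt{x_t}$ is a supermartingale, and the next phase opens at a predetermined time that is at least $t^*$. Hence
$$\mathbb E\Phi_{k+1}\le\sqrt{1+\eta}\,(1-\eta)\,\mathbb E\Phi_k\le(1-\eta/2)\,\mathbb E\Phi_k .$$
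Also $\Phi_1\le2$, and $\Phi_k\ge\sqrt\varepsilon$ whenever phase $k$ occurs. With probability at least $1-\varepsilon$ there are thus $O(\eta^{-1}\log(1/\varepsilon))$ phases. Each has $O(\eta^{-1}\log(1/\eta))$ checks. We may therefore end the scheme, and stop all users, after
$$n_0=O\big(\delta^{-4}\log(1/\delta)\log(1/\varepsilon)\big)$$
checks. This adds at most $\varepsilon$ to every risk.

Encode $\hat x_j$ by $d_j=\log_{1+\eta}(\hat x_j/\hat x_{j-1})$, where $\hat x_{-1}=1$. Send $d_j$ as a nonnegative integer that is at most $2|d_j|$. We have $1+2|d|\le(8/\eta)(1+\eta)^{|d|/2}$. Using $|d|=2d^+-d$ and $\hat x_j\ge\varepsilon$, we get
$$\prod_j(1+2|d_j|)\le\varepsilon^{-1/2}\prod_j\frac8\eta\max\Big\{1,\frac{\hat x_j}{\hat x_{j-1}}\Big\}.$$
Given the earlier messages, each maximum has mean at most $3$, by the supermartingale property. So does $1+J$ for each hint $J$.

Lemma 1 now applies with at most $(G+1)n_0$ messages and $B=\varepsilon^{-1/2}(24/\eta)^{n_0}3^{Gn_0}$. The depth and the logarithm of the size are both
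$$O(Gn_0)=O\big(\delta^{-5}\log^2(1/\delta)\log(1/\varepsilon)\big).\qquad∎$$

### A.4 Proof of the learning theorem

Let $B=\lceil26/\varepsilon\rceil$, $\xi=1/B$ and $T_c=\min(T,\lfloor B/c\rfloor)$. Let $M=\varepsilon^{-O(\Gamma)}$ be the size bound of Theorem 1 at accuracy $(\delta,\xi)$. Each of the three steps uses fresh data and is allowed failure probability $\beta/3$.

We use one truncation fact twice. In any filtration an optimal policy has $c\,\mathbb E\tau\le2$, because stopping at once costs at most $2$. Forcing it to stop by $T_c$ therefore adds at most $\mathbb P(c\tau>B)\le2\xi$ to its risk.

**Step 1: a finite set of rounded benchmarks.** Add to $\Pi$ the policy that outputs a fixed default label at time $1$. Define
$$\bar R_{c,a}(\pi)=\mathbb E\min(c\tau,B)+\mathbb P(\text{wrong answer})+a\,\mathbb P(\text{abstain})\le R_{c,a}(\pi).$$
The first term equals $\int_0^B\mathbb P(c\tau>y)\,dy$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function from $n$ samples has uniform error above $z$ with probability at most $2e^{-2nz^2}$. With Hoeffding's inequality and a union bound, $O(\xi^{-4}\log(|\Pi|/\beta))$ trajectories therefore estimate $\bar R_{c,a}(\pi)$ within $\xi$ for all $\pi,c,a$.

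Let $f(c,a)\in(0,2]$ be the minimum of the empirical value over $\Pi$. It is continuous and nondecreasing in $c$, and $1$-Lipschitz in $a$. For each $a'\in\{\xi,2\xi,\dots,1\}$ and $y\in\{\xi,2\xi,\dots,2\}$, take the largest $c'\in(0,1]$ with $f(c',a')\le y$, if there is one. In the version with one abstention cost, use only $a'=a$.

These pairs form a set $U$ of size $O(\xi^{-2})$. Every $(c,a)$ has a coordinatewise upper bound $u\in U$ with
$$f(u)\le f(c,a)+2\xi\le R^\Pi_{c,a}+3\xi .$$

For $u=(c',a')$, modify the empirical minimizer as follows. If $c'\tau\le B$, delay its output to the first multiple of $\xi/c'$ that is at least $\tau$, executed at an integer time as in Section A.1. Otherwise abstain at $T_{c'}$. The resulting policy $\pi_u$ has at most $\xi^{-2}$ possible stopping times, and its step cost is at most $B$.

The delay costs at most $\xi$. The forced abstention costs at most $\mathbb P(c'\tau>B)\le\xi\bar R_u\le3\xi$. So $R_u(\pi_u)\le f(u)+5\xi$. For the point $u$ assigned to $(c,a)$,
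$$R_u(\pi_u)\le R^\Pi_{c,a}+8\xi .\tag{10}$$

**Step 2: finding a tree.** Summarize a trajectory by the correctness bit of the default label and, for each $u$, the stopping time, abstention flag and correctness bit of $\pi_u$. Summaries lie in a product set $\Omega'$ with $\log|\Omega'|=O(\xi^{-2}\log(1/\xi))$. Let $P$ be their true law.

Equip $\Omega'$ with the filtration that reveals each stopping time and flag when that time arrives. Correctness bits stay hidden. The available candidates are the default label and the answers of the policies that have stopped without abstaining.

Let $Q$ be a law of full support on $\Omega'$, initially uniform. The candidate form of Theorem 1 gives a tree for $Q$ with at most $M$ nodes. By full support it is defined on every summary, so it can be run on real trajectories.

For each $u$, take the $Q$-optimal policy on this tree, truncated as above. Let $D_u(\omega)$ be its cost on the summary $\omega$, minus $1+\delta$ times the cost of $\pi_u$ on $\omega$. Then
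$$|D_u|\le4B,\qquad\mathbb E_QD_u\le3\xi .$$
Estimate every $\mathbb E_PD_u$ within $\xi$ from fresh data. If all estimates are at most $5\xi$, keep the tree.

Otherwise some $u$ has $\mathbb E_PD_u\ge\mathbb E_QD_u+\xi$. Replace $Q$ by $Q'\propto Qe^{\theta D_u}$ with $\theta=\xi/(16B^2)$, and repeat. Hoeffding's lemma gives
$$\mathrm{KL}(P\|Q')-\mathrm{KL}(P\|Q)=\log\mathbb E_Qe^{\theta D_u}-\theta\,\mathbb E_PD_u\le-\theta\xi+8B^2\theta^2=-\xi^4/32 .$$
The initial divergence is at most $\log|\Omega'|$. So there are at most $1+32\xi^{-4}\log|\Omega'|$ rounds, and they use $\xi^{-O(1)}\log(1/\beta)$ trajectories in total.

The kept tree has $\mathbb E_PD_u\le6\xi$ for all $u$. Risk is nondecreasing in both costs, so (10) gives, for all costs,
$$R^S_{c,a}\le(1+\delta)R^\Pi_{c,a}+22\xi .\tag{11}$$

**Step 3: assigning confidences.** Put $\alpha=\xi^2/(3M^2)$. For every node $z$ and every non-root node $v$ on the path to $z$, estimate
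$$\mathbb P(S_T=z)\quad\text{and}\quad\mathbb P(S_T=z,\ \text{the answer at }v\text{ is wrong})$$
by empirical frequencies. A sample of size $O(\alpha^{-2}\log(M/\beta))$ makes every error at most $\alpha$. Since $S_T$ determines the path, the frequencies of $\{S_t=v\}$ and $\{S_t=v,\ \hat Y_t\ne Y\}$ then have error at most $M\alpha$, for all $t$ and $v$.

Let $q_t(v)$ be the empirical accuracy on $\{S_t=v\}$, chosen arbitrarily if that event was not observed. Perturb these numbers by at most $\alpha$, within $[0,1]$, so that they are distinct for each $t$. Let $p_t$ be the perturbed value at $S_t$. Then $\mathcal G_t=\sigma(S_t)=\sigma(p_t)$. This proves (b) and shows that $R^{\mathcal G}=R^S$.

Let $r_t(v)=\mathbb P(Y=\hat Y_t\mid S_t=v)$. The frequency bounds give $\mathbb P(S_t=v)\,|r_t(v)-q_t(v)|\le2M\alpha$. If $v$ is the time-$t$ state on the path to $z$, then $\mathbb P(S_T=z)\le\mathbb P(S_t=v)$. Summing over $z$,
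$$\mathbb E\max_t|r_t(S_t)-p_t|\le2M^2\alpha+\alpha\le\varepsilon .$$
This proves (a).

Let $K_t$ be the empirical transition kernel of $p_t$, chosen arbitrarily at unobserved values. Recursion (1) minimizes the empirical risk, with $1-p_t$ as the error probability, over all $(\mathcal G_t)$-policies that stop by $T_c$.

For any such policy, the event of answering at time $t$ is a union of events $\{S_t=v\}$. So this empirical risk is within $\alpha$ of the policy's average cost on the sample. Decomposing over $z$, that average is within $M\alpha(B+1)$ of the true risk. The total error is at most $\xi$. With the truncation fact,
$$R_{c,a}(\hat\pi_{c,a})\le R^{\mathcal G}_{c,a}+4\xi .$$
Combining this with (11) proves (c), because $26\xi\le\varepsilon$. The three sample sizes add up to the stated bound. ∎

### A.5 Proof of the lower bound

Let $\delta_0$ be sufficiently small. Put $\Lambda=\lceil1/\delta\rceil$, and choose $\gamma\in[10^4\delta,\,2\cdot10^4\delta]$ with $1/\gamma$ an integer. In this section $e_i$ denotes a deterministic error level.

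**The problems.** We use levels $1/2=e_0>e_1>\cdots$, integer times $t_1^-<t_1<t_2^-<t_2<\cdots$, and prices $c_i$.

- For part (a), let $e_i=(1+\gamma)^{-i}/2$, $t_i=\Lambda^{2i}$, $t_i^-=t_i/\Lambda$ and $c_i=\gamma e_i/(2t_i)$.
- For part (b), let $t_1=\gamma^{-2}$, and let $t_{i+1}$ be the least multiple of $1/\gamma$ that is at least $(1+3\sqrt\gamma)t_i$. For $i\ge1$ let $t_i^-=(1-\gamma)t_i$, $e_i=t_1/(6t_i)$ and $c_i=e_i/t_i$.

Let $k$ be the largest index with $e_k\ge\varepsilon/\delta$. Then $k=\Theta(\delta^{-1}\log(1/\varepsilon))$ in (a), and $k=\Theta(\delta^{-1/2}\log(1/\varepsilon))$ in (b). Put
$$\bar e=e_{k+1}=e_k/2,\qquad t_{k+1}=\Lambda t_k,\qquad T=\Lambda^2t_{k+1}.$$
Thus $\varepsilon\le2\delta\bar e$. In (b), $t_k\le\delta/(6\gamma^2\varepsilon)$, which gives $T\le\varepsilon^{-3}$.

A Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of $\{0,1\}^k$. Greedy packing therefore gives a code $\mathcal C$ with minimum distance at least $k/4$ and $|\mathcal C|\ge\exp(k/8)$. The problems are indexed by functions $f:\mathcal C\to\{0,1\}$.

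The input $X$ is uniform on $\mathcal C$, and $Y$ is an independent fair bit. Pass $Y$ through independent binary symmetric channels $Y\to Y_{k+1}\to\cdots\to Y_0$, chosen so that $\mathbb P(Y_i\ne Y)=e_i$. The signals arrive as follows.

- $Y_0$ arrives at time $1$.
- For $1\le i\le k$, $Y_i$ arrives at $t_i^-$ if $X_i=0$, and at $t_i$ if $X_i=1$.
- $Y_{k+1}$ arrives at $t_{k+1}$.
- At time $T$, the label is revealed if $f(X)=1$. Nothing arrives otherwise.

The latest signal is sufficient for $Y$. The original predictor displays it with its exact posterior accuracy. Let $\Pi$ consist of the $k+2$ threshold rules at levels $1-e_1,\dots,1-e_{k+1},1$, each stopping at $T$ at the latest.

Write $\mathrm{err}(t)$ for the Bayes error at time $t$. Fix $f$ and an output of the learner that satisfies (2). Since $a=1$, we may assume that its policies never abstain. For a stopping time, *conditional cost* means its step cost plus the error probability of its answer, given the history and the report's randomness. The second term is always at least $\mathrm{err}$.

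**Step 1: the report discloses the codeword.** For $i\le k$, let $v_i(X)\le2e_i$ be the conditional cost of the $i$th threshold rule at price $c_i$. For every $t$,
$$c_it+\mathrm{err}(t)\ \ge\ v_i(X)-\delta e_i+\tfrac12\gamma e_i\,\mathbf 1\big\{\mathbf 1\{t\ge t_i\}\ne X_i\big\}.\tag{12}$$

In (a), $v_i(X)-\delta e_i\le e_i(1+\gamma X_i/2)$. For $t<t_i$ the left side of (12) is at least $e_i(1+\gamma X_i)$. For $t_i\le t<\Lambda t_i$ it is at least $e_i(1+\gamma/2)$. For $t\ge\Lambda t_i$ it is at least $3e_i$. These three bounds give (12).

In (b), $v_i(X)=(2-\gamma+\gamma X_i)e_i$. While the latest signal is $Y_j$, with $1\le j\le k$ and $j\ne i$, the left side is at least
$$(1-\gamma)e_i\,(t_j/t_i+t_i/t_j)\ge(1-\gamma)(2+4\gamma)e_i\ge(2+\gamma)e_i .$$
Before $Y_1$ arrives, and from $t_{k+1}$ on, it is at least $3e_i$. While the latest signal is $Y_i$, it is at least $v_i(X)$. A mismatch then requires $X_i=0$ and $t\ge t_i$, in which case it is at least $2e_i$. This gives (12) again.

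Let $\tau_i$ be the recommended time at price $c_i$. By (2), its risk exceeds $\mathbb Ev_i(X)$ by at most $2\delta e_i+\varepsilon\le3\delta e_i$. So (12) implies
$$\mathbb P\big(\mathbf 1\{\tau_i\ge t_i\}\ne X_i\big)\le8\delta/\gamma\le8\cdot10^{-4}.$$

Next let $\tau'$ be the recommended time at price $c'=\delta\bar e/t_{k+1}$. The threshold rule at level $1-\bar e$ costs $(1+\delta)\bar e$. At every time the conditional cost is at least $\bar e$, and before $t_{k+1}$ it is at least $2\bar e$. Write the conditional cost of $\tau'$ as $\bar e+N'$ with $N'\ge0$. Then (2) gives
$$\mathbb EN'\le5\delta\bar e,\qquad\mathbb P(\tau'<t_{k+1})\le5\delta .$$

The bits $\mathbf 1\{\tau_i\wedge\tau'\ge t_i\}$ are $\mathcal G_{\tau'}$-measurable. Let $\hat X$ be a nearest codeword to this string. Decoding is correct if $\tau'\ge t_{k+1}$ and fewer than $k/8$ of the bits $\mathbf 1\{\tau_i\ge t_i\}$ are wrong. By Markov's inequality,
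$$\mathbb P(\hat X\ne X)\le0.0064+5\delta\le0.007.\tag{13}$$

**Step 2: the last recommendation predicts $f$.** Let $\tau''$ be the recommended time at price $c''=\bar e/(4T)\le c'$. Put $F=f(X)$ and $E=\{\tau''=T\}$. The conditional cost of $\tau''$ can be written as $\psi+N$, with $N\ge0$ and
$$\psi=\begin{cases}\bar e&\text{on }E^c,\\ \bar e/4+\bar e\,\mathbf 1\{F=0\}&\text{on }E.\end{cases}$$
The last threshold rule costs $\bar e/4+\bar e\,\mathbb P(F=0)$, while $\mathbb E\psi\ge\bar e-\frac34\bar e\,\mathbb P(E)$. If $\mathbb P(F=0)\le0.6$, then (2) forces
$$\mathbb P(E)\ge0.2-6\delta\ge0.19.\tag{14}$$

Consider the $(\mathcal G_t)$-policy that stops at $\tau'$ if $f(\hat X)=0$, and at $\max(\tau',\tau'')$ otherwise. At price $c''$ its conditional cost is at most
$$\psi+N+N'+(\bar e-\psi)\,\mathbf 1\{E,\ f(\hat X)=0\}.$$
On $E$, the difference $\bar e-\psi$ equals $-\bar e/4$ if $F=0$, and $3\bar e/4$ if $F=1$. So this policy improves on $\tau''$ by at least
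$$\bar e\,\big(\tfrac14\mathbb P(E,F=0)-\mathbb P(\hat X\ne X)-5\delta\big).$$
The risk of $\tau''$ is at most $2\bar e$, so (2) allows an improvement of at most $2\delta\bar e+\varepsilon\le4\delta\bar e$. With (13), this gives $\mathbb P(E,F=0)\le0.03$. By (14), success together with $\mathbb P(F=0)\le0.6$ implies
$$\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\mathbb P(E\mid X=x)\,(2f(x)-1)\ge0.13.\tag{15}$$

**Step 3: averaging over $f$.** Draw $f$ uniformly, and suppose that $n\le|\mathcal C|/50$. Condition on the sample and the learner's output. The event $E$ is determined before time $T$, and the law of the history before $T$ does not depend on $f$. So the numbers $\mathbb P(E\mid X=x)$ are now fixed. The values of $f$ on unsampled codewords are still independent fair bits.

Sampled codewords contribute at most $0.02$ to (15). The remaining sum has mean zero and variance at most $1/|\mathcal C|$. It exceeds $0.1$ with probability at most $100/|\mathcal C|$. Also $\mathbb P(F=0)>0.6$ for at most a fraction $25/|\mathcal C|$ of the functions $f$.

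The average success probability is thus at most $125/|\mathcal C|<1/2$. A learner as in the theorem needs more than $\exp(k/8)/50$ trajectories, which proves both parts. ∎

*Proof of Corollary 1.* Theorem 2 with $a=1$ and $\Gamma=1/\delta$ gives the upper bound, since its part (c) implies (2). Theorem 3(a) gives the lower bound. ∎
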